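# A SHORT PROOF OF THE CRITICAL PARTITION SIZE IN SUBGROUP ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier can be made fair without demographic labels by minimizing its worst risk over all subgroups of a given minimum size. Martinez et al. (2021) showed that, below an explicit critical size, the solution for cross-entropy and Brier score is the uniform classifier. We prove this theorem from one identity and the AM–GM inequality. The identity gives the minimax risk, the uniqueness of the solution and its Pareto optimality together, for any number of groups and any hypothesis class containing the uniform classifier. We also show that the critical size is sharp: above it, an explicit classifier beats the uniform one on every admissible group.

## 1 INTRODUCTION

Minimax fairness judges a model by the group it serves worst. When the groups are unknown, one can protect every group that makes up at least a fraction $\rho$ of the population (Hashimoto et al. (2018)). *Blind Pareto Fairness* (Martinez et al. (2021)), hereafter BPF, also requires the model to be Pareto optimal. Its central theorem, BPF Lemma 3.2, limits how small $\rho$ can usefully be: if

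$$\rho\le\rho^*=|\mathcal Y|\,E_X\big[\min_y p(y\mid X)\big],$$

then the optimal model ignores its input and gives every label the same probability.

**Main Contributions.** We give a self-contained proof of this theorem in a few lines (Lemma 3.1). We evaluate an *arbitrary* classifier on one fixed group, and find that its risk is a weighted average of numbers that are each at least the loss of the uniform classifier. No optimization over classifiers or partitions has to be carried out. The proof needs no minimax theorem, no formula for Bayes-optimal classifiers or conditional entropies, and no characterization of the Pareto front. It also needs no preliminary reduction in the number or size of the groups.

We add two complements, neither of which is used in the main proof. Lemma 3.2 shows that $\rho^*$ is sharp. Lemma 3.3 obtains BPF's two-group reduction and its bound on the price of blind fairness by rescaling a group.

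## 2 RELATED WORK

The theorem and the formula for $\rho^*$ are due to Martinez et al. (2021). Papadaki et al. (2024) invoke the result in a federated setting, and we know of no later proof. The original proof is in the supplementary material of BPF, which was not available to us. Our claim of simplicity therefore rests on how little the argument below uses, and not on a line-by-line comparison. The formula for $\rho^*$ suggests that the original also uses a group with balanced labels, and we claim no priority for that group.

The underlying principle is classical: a rule with constant risk that is optimal against one distribution is minimax. Grünwald & Dawid (2004) develop this and its relation to maximum entropy for general losses, and Farnia & Tse (2016) treat the conditional version. We use none of their duality theorems.

Worst-subgroup risk is a conditional value-at-risk, and the threshold device in our remark after the main proof is that of Rockafellar & Uryasev (2000). For binary labels, $\rho^*$ is twice the Bayes error. The same quantity appears in Fan et al. (2017), who show that the average top-$k$ hinge loss is classification calibrated above it.

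## 3 PROBLEM FORMULATION

### 3.1 MINIMAX FAIRNESS OVER UNKNOWN GROUPS

Let $(X,Y)$ have any distribution, with $Y\in\mathcal Y=\{1,\dots,K\}$ and $K\ge2$. A classifier is a measurable map $h:\mathcal X\to\Delta^{K-1}$, and classifiers that agree almost surely are identified. The loss is either

$$\ell_{CE}(q,y)=-\log q_y\qquad\text{or}\qquad\ell_{BS}(q,y)=\|q-e_y\|_2^2,$$

where $e_y$ is the $y$-th unit vector. We use the convention $0\cdot\infty=0$. Let $u=(1/K,\dots,1/K)$. The uniform classifier $\bar h\equiv u$ has the same loss on every sample, namely

$$\bar R=\log K\ \text{ for }\ell_{CE},\qquad \bar R=\tfrac{K-1}{K}\ \text{ for }\ell_{BS}.$$

A *partition* into $N\ge2$ groups is a conditional distribution $p(A\mid X,Y)$ on $\{1,\dots,N\}$. It is *admissible* if $P(A=a)\ge\rho$ for every $a$. We assume $0<\rho\le1/N$ throughout, since no partition is admissible for larger $\rho$. For a hypothesis class $\mathcal H$, define

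$$R_a(h)=E[\ell(h(X),Y)\mid A=a],\qquad W(h)=\sup_{\text{admissible }p(A|X,Y)}\ \max_a R_a(h),\qquad R^*=\inf_{h\in\mathcal H}W(h).\tag{1}$$

Following BPF, $h\in\mathcal H$ is *Pareto optimal* for a partition if every other $h'\in\mathcal H$ has $R_a(h')>R_a(h)$ for some $a$. BPF Problem 4 (for $N=2$) and Problem 3 (for general $N$) minimize $W$ over Pareto optimal classifiers. This restriction depends on the partition, which we take to be the worst-case partition returned with the solution. We will show that $\bar h$ is the only minimizer over all of $\mathcal H$ and that it is Pareto optimal for a worst-case partition. It is then the only minimizer of the restricted problem as well.

### 3.2 THE CRITICAL PARTITION SIZE

Write

$$m(x)=\min_y p(y\mid x),\qquad\rho^*=K\,E[m(X)].$$

Since $m\le1/K$, we have $\rho^*\le1$. The following is the main result. BPF Lemma 3.2 is the case $N=2$ with positive label probabilities.

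**Lemma 3.1.** *Let $\mathcal H$ be any class containing $\bar h$, and let $\rho\le\rho^*$. There is an admissible partition such that every classifier $h$ satisfies*

$$W(h)\ \ge\ R_1(h)\ \ge\ \bar R\ =\ W(\bar h),\tag{2}$$

*with $R_1(h)=\bar R$ if and only if $h(X)=u$ almost surely on $\{m(X)>0\}$. In particular, $R^*=\bar R$. If $p(y\mid x)>0$ for all $x,y$, then $\bar h$ is the unique minimizer of $W$ and is Pareto optimal for this worst-case partition.*

The reason is that at each input $x$ we can take the same mass $m(x)$ from every label. This produces a group of size $\rho^*$ whose labels are pure noise.

Positivity cannot simply be dropped from the last sentence of the lemma. Let $X$ be a fair bit, with $Y$ uniform when $X=0$ and $Y=1$ when $X=1$. Then $\rho^*=1/2$. The classifier with $h(0)=u$ and $h(1)=e_1$ is at least as good as $\bar h$ on every group, so $\bar h$ is neither the unique minimizer nor Pareto optimal.

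Above the critical size, knowing a least likely label is enough to beat the uniform classifier.

**Lemma 3.2.** *Let $\rho>\rho^*$ and $\theta=\rho^*/(K\rho)$. Let $g(x)$ be the first label minimizing $p(y\mid x)$. Let $h^\circ(x)$ give probability $\theta$ to $g(x)$ and $(1-\theta)/(K-1)$ to each other label. Then $W(h^\circ)<\bar R$.*

Thus, when $\mathcal H$ contains all classifiers, $\bar h$ is minimax exactly when $\rho\le\rho^*$. Our last statement gives the identity of objectives behind BPF Lemmas 3.1 and 4.1, and the bound of BPF Lemma 3.3.

**Lemma 3.3.** *For every classifier $h$,*

$$W(h)=\sup\Big\{\tfrac1\rho E[w(X,Y)\,\ell(h(X),Y)]\ :\ 0\le w\le1,\ E[w(X,Y)]=\rho\Big\},\tag{3}$$

*so $W$ does not depend on $N$. If $h^*$ minimizes $W$ over $\mathcal H$ and $R^*<\infty$, then any predefined partition whose groups have size at least $\rho$ satisfies*

$$\max_aR_a(h^*)-\inf_{h\in\mathcal H}\max_aR_a(h)\ \le\ R^*-\inf_{h\in\mathcal H}E[\ell(h(X),Y)].\tag{4}$$

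Complete proofs follow in Supplementary Material A.1.

## 4 DISCUSSION

Subgroup robustness degenerates as soon as the adversary can fill a whole group with uniformly random labels. The proof uses only two facts about the loss: $\ell(u,y)$ does not depend on $y$, and $u$ is the unique minimizer of $\sum_y\ell(q,y)$. Lemma 3.1 therefore holds, with the same $\rho^*$ and with $\bar R=\ell(u,1)$, for every nonnegative strictly proper loss that treats the labels symmetrically. A restricted class that excludes $h^\circ$ may degenerate at larger group sizes too, and we do not determine its threshold.

## REFERENCES

Y. Fan, S. Lyu, Y. Ying, and B.-G. Hu. Learning with average top-k loss. *NeurIPS*, 2017. arXiv:1705.08826.

F. Farnia and D. Tse. A minimax approach to supervised learning. *NeurIPS*, 2016. arXiv:1606.02206.

P. D. Grünwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 32(4):1367–1433, 2004.

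T. B. Hashimoto, M. Srivastava, H. Namkoong, and P. Liang. Fairness without demographics in repeated loss minimization. *ICML*, 2018. arXiv:1806.08010.

N. Martinez, M. Bertran, A. Papadaki, M. Rodrigues, and G. Sapiro. Blind Pareto fairness and subgroup robustness. *ICML*, PMLR 139:7492–7501, 2021. Lemma and problem numbers here follow the manuscript version.

A. Papadaki, N. Martinez, M. Bertran, G. Sapiro, and M. Rodrigues. Federated fairness without access to sensitive groups. arXiv:2402.14929, 2024.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

## A SUPPLEMENTARY MATERIAL

### A.1 PROOFS

**Proof of Lemma 3.1.** The label-averaged loss $S(q)=\frac1K\sum_y\ell(q,y)$ equals $-\log(\prod_yq_y)^{1/K}$ for cross-entropy and $\bar R+\|q-u\|_2^2$ for Brier score. Hence, by AM–GM in the first case, $S(q)\ge\bar R$ with equality exactly at $q=u$.

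Let $c=\rho/\rho^*\le1$. Put $(x,y)$ in group 1 with probability $c\,m(x)/p(y\mid x)\le1$, where $0/0=0$. Otherwise put it in one of the remaining groups uniformly at random. Then

$$P(A=1,\,Y=y\mid X)=c\,m(X)\qquad\text{for every }y.$$

So group 1 has size $cK\,E[m(X)]=\rho$, each other group has size $(1-\rho)/(N-1)\ge\rho$, and

$$R_1(h)=\frac{E[m(X)\,S(h(X))]}{E[m(X)]}.\tag{5}$$

This weighted average is at least $\bar R$, with equality exactly when $h(X)=u$ almost surely on $\{m(X)>0\}$. Since $\bar h$ has constant loss $\bar R$, Eq. 2 follows. If $m>0$ everywhere, then every $h\ne\bar h$ satisfies

$$W(h)\ge R_1(h)>\bar R=R_1(\bar h)=W(\bar h),$$

which gives both uniqueness and Pareto optimality. ∎

**Remark (a proof without balancing).** The value and uniqueness can also be read off the samples on which $h$ does worst. Let $L=\ell(h(X),Y)$. We may assume $L$ is almost surely finite, since otherwise $W(h)=\infty$. Choose $t$ with $P(L>t)\le\rho\le P(L\ge t)$. Let group 1 be $\{L>t\}$, filled to size $\rho$ at random from $\{L=t\}$, and split the rest evenly. Since $p(y\mid x)\max(z,0)\ge c\,m(x)z$ for every $z$,

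$$\rho\,(R_1(h)-t)=E[\max(L-t,0)]\ \ge\ cK\,E\big[m(X)\,(S(h(X))-t)\big].$$

The terms in $t$ cancel because $cK\,E[m(X)]=\rho$. Thus $W(h)$ is again at least the right side of Eq. 5.

**Proof of Lemma 3.2.** Let $v=(\theta,\frac{1-\theta}{K-1},\dots,\frac{1-\theta}{K-1})$. Since $\theta<1/K$, we have $v\ne u$ and $\ell(v,1)>\ell(v,2)$. The loss of $h^\circ$ is $\ell(v,1)$ on the event $\{Y=g(X)\}$ and $\ell(v,2)$ elsewhere. This event has probability $E[m(X)]=\theta\rho$, so its conditional probability in any group of size at least $\rho$ is at most $\theta$. Therefore

$$W(h^\circ)\le\theta\,\ell(v,1)+(1-\theta)\,\ell(v,2)=\sum_yv_y\,\ell(v,y).$$

As $v\neq u$, the right side is $-\sum_yv_y\log v_y<\log K$ for cross-entropy, and $1-\|v\|_2^2<1-1/K$ for Brier score. ∎

**Proof of Lemma 3.3.** If group $a$ has size $s\ge\rho$, then $w=(\rho/s)\,p(A=a\mid X,Y)$ is feasible in Eq. 3 and has value $R_a(h)$. Conversely, given a feasible $w$, put a sample in group 1 with probability $w(X,Y)$ and split the rest evenly. This partition is admissible because $(1-\rho)/(N-1)\ge\rho$, and $R_1(h)$ is the value of $w$. This proves Eq. 3.

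For a predefined partition, the same rescaling gives $\max_aR_a(h^*)\le W(h^*)=R^*$. Also, $\max_aR_a(h)\ge E[\ell(h(X),Y)]$ for every $h$, because the right side is an average of the group risks. Taking the infimum over $h$ and subtracting gives Eq. 4. ∎
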